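# Matrix Winnowing with Gradient Descent: A Trade-off between Learning Rates and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

For vector predictors, gradient descent on a quadratic reparameterization is known to inherit the regret of multiplicative updates, which grows only logarithmically with the dimension. No such guarantee has been available for the matrix factorization $W=BA$ under general convex losses, whose gradients need not commute. In this work, we recover the guarantee by giving different hidden units different learning rates, and we determine how many rates are needed. With a fixed, deterministic choice of rates, gradient descent with weight decay has regret $O(\sqrt{T\log(nT)\log T})$ against the unit nuclear-norm ball of $n\times n$ matrices, even for adaptively chosen losses. If the units are re-initialized on a fixed schedule, polylogarithmically many rates suffice. In high dimension, $\Theta(\log n\,\log(1/\varepsilon))$ distinct rates are necessary and sufficient for average regret $\varepsilon\gtrsim(\log n/T)^{2/5}$, and the lower bound holds at every width. When the inputs are fixed in advance, a factorization of rank $\tilde O(\varepsilon^{-2})$ is enough.

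## 1 Introduction

Multiplicative updates such as Winnow (Littlestone, 1988) learn sparse targets at a cost that is logarithmic in the number of features. Their matrix versions do the same for targets of small nuclear norm. Consider a learner which predicts $W_t\in\mathbb R^{n\times n}$ in round $t$ and then receives a convex loss $f_t$ whose subgradients have spectral norm at most one. Its regret against a matrix $U$ is

$$
\mathrm{Reg}_T(U)=\sum_{t=1}^T\big(f_t(W_t)-f_t(U)\big).\tag{1}
$$

Over the unit nuclear-norm ball, gradient descent (GD) on $W$ guarantees regret $O(\sqrt{nT})$. Matrix multiplicative updates guarantee $O(\sqrt{T\log n})$, using a matrix exponential or a singular value decomposition in each round (Tsuda et al., 2005; Ghai et al., 2020). In practice, matrices are often trained in a third way, by writing $W=BA$ and running GD on the factors. Low-Rank Adaptation (LoRA) (Hu et al., 2022) is a prominent example.

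For vectors, Amid and Warmuth (2020a) showed that GD on a quadratic reparameterization enjoys the worst-case bounds of multiplicative updates. To our knowledge, the matrix version of this question has remained open: *can GD on $BA$ attain regret logarithmic in $n$ for all convex losses?* The difficulty is that the factors depend on the order in which the gradients arrive, whereas the linearized loss of the comparator depends only on their sum. We show that the answer is negative for a single learning rate and positive for sufficiently many, and we establish the trade-off between the number of rates and the regret.

### 1.1 Related Work

#### 1.1.1 Multiplicative Updates by Reparameterization

Amid and Warmuth (2020a) prove regret bounds for GD under the substitution $w_i=u_i^2$, and Amid and Warmuth (2020b) relate reparameterized gradient flow to mirror flow. Ghai et al. (2022) obtain $O(T^{2/3})$ regret when the Jacobian of the parameterization is compatible with the Hessian of a mirror map. Li et al. (2022) connect this equivalence to a commutation property, which matrix factorization lacks. In the same way, the nuclear-norm bias proved by Gunasekar et al. (2017) for commuting measurements fails in general (Li et al., 2021). Our analysis makes no commutation assumption and does not compare the iterates with those of mirror descent.

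#### 1.1.2 Oja's Algorithm

The closest results concern Oja's algorithm, which is normalized GD on a symmetric rank-one factorization with linear gains. Garber (2023) proves $O(\sqrt{T\log n})$ regret when the comparator is a common eigenvector of the gains. He conjectures that any fixed step size has linear regret in general, and this was recently confirmed (arXiv:2612.14446). Another recent paper obtains nearly optimal regret for general linear gains while storing one vector and one scalar, provided that the gains are chosen obliviously (arXiv:2612.21107).

A guarantee for oblivious linear gains does not cover convex losses, since the gradient of even a fixed convex loss depends on the iterate. Our main upper bound is deterministic and holds for every gradient sequence. Our lower bound defeats a whole collection of learning rates with one sequence.

#### 1.1.3 Other Related Work and Techniques

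Theory for LoRA includes landscape results (Jang et al., 2024) and rates of convergence to stationary points (Mu and Klabjan, 2025; Wang et al., 2026). Periodic re-initialization of adapters appears in ReLoRA (Lialin et al., 2024), which merges the old adapter into the model, whereas we discard it.

We borrow several ideas. Running many learning rates together is familiar from MetaGrad (van Erven and Koolen, 2016), and nested windows from strongly adaptive learning (Daniely et al., 2015). Our potential argument is an instance of reward–regret duality (McMahan and Orabona, 2014). Sutter et al. (2017) use complex interpolation to compare matrix sums with products that have complex exponents. Here only finitely many real step sizes are available. The lower bound uses the product rule for block encodings (Gilyén et al., 2019) and short sequences in the spirit of composite quantum gates (Low et al., 2016).

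### 1.2 Contributions

We study the regret of factorized GD as a function of the number $K$ of learning rates.

1. We give explicit rates for which GD with weight decay on $BA$ has regret $O(\sqrt{T\log(nT)\log T})$ against the unit nuclear-norm ball. The construction uses $K=O(T)$ rates without restarts, or $K=O(\log(nT)\log^2T)$ rates with restarts on a fixed schedule.

2. When $n$ is at least a fixed power of $T$, we show that the best regret attainable with $K$ rates is
$$
T\exp\big(-\Theta(K/\log n)\big),
$$
up to constant factors, until it reaches the order $T^{3/5}\log^{2/5}n$. In particular, $O(\log n)$ rates leave the regret linear at every width and every initialization scale.

3. For generalized linear losses whose inputs are fixed in advance, we show that randomly initialized adapters of total rank $\tilde O(\varepsilon^{-2})$ attain average regret $\varepsilon$. The dependence on $n$ is polylogarithmic.

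### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. The identity matrix is $I$, while $\mathcal I$ denotes an interval of rounds. Logarithms are natural. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements, and $\tilde O$ hides polylogarithmic factors. Rectangular problems reduce to square ones by padding with zeros.

## 2 Results

### 2.1 Update Equations for Factorized Gradient Descent

We work under the following condition.

**Assumption 2.1 (Bounded Gradients).** *Each $f_t:\mathbb R^{n\times n}\to\mathbb R$ is convex, and all of its subgradients have spectral norm at most one. The loss $f_t$ may depend on $W_1,\dots,W_t$.*

Split the hidden units of $W=BA$ into finitely many groups, called *adapters*, so that $W_t=\sum_kB_{k,t}A_{k,t}$. The *width* of an adapter is its number of units. For $G_t\in\partial f_t(W_t)$, GD with weight decay updates adapter $k$ by

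$$
\begin{aligned}
B_{k,t+1}&=\gamma_{k,t}\big(B_{k,t}-\eta_kG_tA_{k,t}^T\big),\\
A_{k,t+1}&=\gamma_{k,t}\big(A_{k,t}-\eta_kB_{k,t}^TG_t\big),
\end{aligned}\tag{2}
$$

where $\eta_k\in(0,1/2]$ and $\gamma_{k,t}\in[0,1]$. An adapter may also be *restarted*, that is, initialized again at the beginning of a round. Its restarts divide $\{1,\dots,T\}$ into *windows*. We call this procedure a *multi-rate learner* when the rates, decay factors and restart times are deterministic and fixed in advance.

Stacking the factors makes (2) linear:

$$
Z_{k,t+1}=\gamma_{k,t}(I+\eta_kH_t)Z_{k,t},\qquad
Z_{k,t}=\begin{pmatrix}B_{k,t}\\A_{k,t}^T\end{pmatrix},\qquad
H_t=-\begin{pmatrix}0&G_t\\G_t^T&0\end{pmatrix}.\tag{3}
$$

Over an interval $\mathcal I=\{a,\dots,b\}$, all adapters therefore evaluate the same matrix polynomial,

$$
\Phi_{\mathcal I}(z)=(I+zH_b)\cdots(I+zH_a),\tag{4}
$$

each at its own learning rate. Conjugation by $\mathrm{diag}(I,-I)$ changes the sign of every $H_t$, and each $H_t$ is symmetric with norm at most one. Hence, for $z\in\mathbb C$ and $y\in\mathbb R$,

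$$
\|\Phi_{\mathcal I}(-z)\|=\|\Phi_{\mathcal I}(z)\|,\qquad
\log\|\Phi_{\mathcal I}(iy)\|\le\tfrac12|\mathcal I|y^2.\tag{5}
$$

The order of the gradients disappears in the limit of small step size. Indeed, $\Phi_{\mathcal I}'(0)=\sum_{t\in\mathcal I}H_t$, and the largest eigenvalue of this matrix is $\|\sum_{t\in\mathcal I}G_t\|$.

For our upper bounds, choose $\gamma_{k,t}=(1+\eta_k^2)^{-1/2}$ and define the potential

$$
\Psi_{k,t}=\frac{1+\eta_k^2}{4\eta_k}\|Z_{k,t}\|_F^2 .
$$

Expanding the square gives

$$
\|(I+\eta H_t)Z\|_F^2\le(1+\eta^2)\|Z\|_F^2-4\eta\langle G_t,BA\rangle .
$$

Each update thus satisfies $\langle G_t,B_{k,t}A_{k,t}\rangle\le\Psi_{k,t}-\Psi_{k,t+1}$. Convexity gives $\mathrm{Reg}_T(U)\le\sum_t\langle G_t,W_t-U\rangle$, so telescoping within each window proves our first result.

**Lemma 2.2 (Potential Inequality).** *Under Assumption 2.1 and with the decay factors above,*

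$$
\mathrm{Reg}_T(U)\le\sum_{k}\sum_{\mathcal I}\big(\Psi^{\rm start}_{k,\mathcal I}-\Psi^{\rm end}_{k,\mathcal I}\big)+\|U\|_*\Big\|\sum_{t=1}^TG_t\Big\|.\tag{6}
$$

*Here $\mathcal I$ ranges over the windows of adapter $k$. The two potentials are taken before the first update and after the last update of the window.*

### 2.2 Regret for Convex Losses

Fix a bound $D\ge1$ on the nuclear norm of the comparator, and set

$$
\Lambda=20+\lceil\log(2nDT)\rceil .
$$

We assume $T\ge\Lambda$, since otherwise the prediction $W_t=0$ already has regret at most $\|U\|_*\sqrt{\Lambda T}$. Let $J_*$ be the least positive integer with $64^{J_*}\Lambda\ge T$.

We arrange the adapters in levels $j=1,\dots,J$ according to one of three schedules. The values at $j=0$ are used only in the analysis.

| Schedule | Number of levels | $\ell_j$ | $\Lambda_j$ | $M_j$ |
|---|---|---|---|---|
| (a) | $J=J_*$ | $64^J\Lambda$ | $64^{J-j}\Lambda$ | $384\,j\Lambda_j$ |
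| (b) | $1\le J\le J_*$ | $64^j\Lambda$ | $\Lambda$ | $384\,j\Lambda$ |
| (c) | $J\ge1$ with $32^J\Lambda\le T$ | $32^j\Lambda$ | $\Lambda$ | $384\,\Lambda$ |

Level $j$ contains $8M_j$ adapters, so the total number is $K=8\sum_{j=1}^JM_j$. The rates at level $j$ are the scaled Chebyshev nodes

$$
8^{-j}\cos\frac{(2i-1)\pi}{32M_j},\qquad i=1,\dots,8M_j .\tag{7}
$$

These adapters are restarted every $\ell_j$ rounds. Under schedule (a) we have $\ell_j\ge T$, so no restart occurs. Each adapter has width $2n$ and is initialized at

$$
Z=\alpha_kI_{2n},\qquad \alpha_k^2=\frac{2\eta_k}{(1+\eta_k^2)\,nKT}.\tag{8}
$$

This gives $B_kA_k=0$ and $\Psi^{\rm start}=1/(KT)$. The starting potentials in (6) therefore sum to at most one. We check in Appendix A that all three schedules satisfy $K\le e^\Lambda$ and $64^{-j}\ell_j\le\Lambda_j$.

Call the gradient sequence *quiet* if

$$
\log\|\Phi_{\mathcal I}(\eta)\|\le2\Lambda_j\tag{9}
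$$

for every level $j\ge1$, every rate $\eta$ of that level and every window $\mathcal I$ of that level. If (9) fails somewhere, then the corresponding adapter ends that window with

$$
\Psi^{\rm end}=\frac{\|\Phi_{\mathcal I}(\eta)\|_F^2}{2nKT(1+\eta^2)^{|\mathcal I|}}\ge\frac{e^{3\Lambda}}{2nKT}\ge4nDT .\tag{10}
$$

The last term of (6) is at most $DT$, so in this case the regret is at most one. For quiet sequences, we show that bounds on the ordered products force a bound on the sum.

**Proposition 2.3 (Products Control Sums).** *Under each schedule, every quiet sequence satisfies*

$$
\Big\|\sum_{t\in\mathcal I}G_t\Big\|\le6\cdot8^J\sqrt{\Lambda M_J}
$$

*on every window $\mathcal I$ of level $J$.*

Combining the two cases, we obtain for all $\|U\|_*\le D$ that

$$
\mathrm{Reg}_T(U)\le1+6\|U\|_*\Big\lceil\frac T{\ell_J}\Big\rceil\,8^J\sqrt{\Lambda M_J}.\tag{11}
$$

Under (a) or (b) with $J=J_*$, the ceiling equals one and $8^J\le8\sqrt{T/\Lambda}$. Under (c), the ceiling is at most $2T/\ell_J$. Substitution yields our main upper bound.

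**Theorem 2.4.** *Under Assumption 2.1, the following bounds hold simultaneously for all $U$ with $\|U\|_*\le D$.*

*(i) Under schedule (a), or schedule (b) with $J=J_*$,*

$$
\mathrm{Reg}_T(U)\le1+941\|U\|_*\sqrt{\Lambda J_*T}
=1+O\Big(\|U\|_*\sqrt{T\log(nDT)\log T}\Big).
$$

*Schedule (a) uses $O(T)$ rates and no restarts. Schedule (b) uses $O(\log(nDT)\log^2T)$ rates.*

*(ii) Schedule (c) uses $K=3072\,\Lambda J$ rates and gives*

$$
\mathrm{Reg}_T(U)\le1+236\,\|U\|_*\,T\,4^{-J}.
$$

The proof of Proposition 2.3 and the counts of the rates are given in Appendix A.

### 2.3 Number of Learning Rates

We now ask whether fewer rates could suffice. We allow any number of adapters, with arbitrary widths, decay factors and restart times, subject to one condition.

**Assumption 2.5 (Isotropic Initialization).** *Whenever an adapter is initialized, its stacked factor satisfies $\mathbb E[ZZ^T]=\mathrm{diag}(\beta I,\beta'I)$. The numbers $\beta,\beta'\ge0$ are fixed in advance and may depend on the adapter and the round.*

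This covers (8). It also covers the usual LoRA initialization at any rank, where $B=0$ and $A$ has i.i.d. centered Gaussian entries.

A two-round sequence shows that the initialization must be small, since otherwise the learner overreacts to a full-rank gradient. Once it is small, the learner can gain only if some product $\Phi_{\mathcal I}(\eta_k)$ grows to a power of $n$. We construct a sequence which drifts in one direction while preventing this growth at all $K$ rates. The sequence contains short *filters*, each of which cancels the growth along the drift direction at one chosen rate. Each rate lengthens the sequence by a factor of only $1+O(1/\log n)$. This leads to the following bound.

**Theorem 2.6.** *Let $T\ge2$ and $n\ge T^C$. Consider a multi-rate learner which satisfies Assumption 2.5 and uses at most $K$ distinct learning rates. There are linear losses satisfying Assumption 2.1, fixed in advance, and a matrix $U$ with $\|U\|_*\le1$, such that*

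$$
\mathbb E\,\mathrm{Reg}_T(U)\ge\frac T2\exp\Big(-\frac{576K}{\log n}\Big)-1 .
$$

Some lower bound on $n$ is needed here. A single adapter with a very large initialization and a correspondingly small rate tracks ordinary GD on $W$, whose regret is $O(\sqrt{nT})$.

Together, Theorems 2.4(ii) and 2.6 determine the number of rates up to a constant factor.

**Corollary 2.7.** *Let $T\ge2$, $n\ge T^C$ and $C(\log n/T)^{2/5}\le\varepsilon\le1/16$. Among multi-rate learners satisfying Assumption 2.5, the least number of distinct rates that guarantees expected regret at most $\varepsilon T$ against the unit nuclear-norm ball is*

$$
\Theta\big(\log n\,\log(1/\varepsilon)\big).
$$

Both statements are proved in Appendix C.

### 2.4 Low-Rank Adapters

The adapters in Section 2.2 have width $2n$. Much narrower adapters suffice for losses of the following form, which includes fine-tuning a linearized network with scalar output.

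**Assumption 2.8 (Inputs Fixed in Advance).** *The losses are $f_t(W)=\phi_t(\langle X_t,W\rangle)$, where the matrices $X_t$ are fixed in advance and $\|X_t\|\le1$. The functions $\phi_t$ are convex and 1-Lipschitz. They may be chosen adaptively, with knowledge of the initialization.*

Each gradient is now $g_tX_t$ for a scalar $g_t\in[-1,1]$. A window of length $\ell$ therefore has only $\ell$ adaptive degrees of freedom, and about $\ell\log\ell$ random columns detect the growth of every product that can occur.

For $\delta\in(0,1)$, set

$$
w=\big\lceil C\big(\ell_J\log\ell_J+\log(KT/\delta)\big)\big\rceil .
$$

If $w<2n$, replace $I_{2n}$ in (8) by $\Xi/\sqrt w$, where $\Xi\in\{\pm1\}^{2n\times w}$ is drawn uniformly once. Otherwise keep (8). The resulting factorization has total width, and hence rank, at most $r=Kw$.

**Theorem 2.9.** *Under Assumption 2.8, run schedule (b) with any $1\le J\le J_*$ and the initialization above. Then $r\le C\Lambda^3(\Lambda^2+\log(1/\delta))\,64^J$. With probability at least $1-\delta$, every $U$ with $\|U\|_*\le D$ satisfies*

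$$
\mathrm{Reg}_T(U)\le1+C\|U\|_*\,T\sqrt J\,8^{-J}=1+\tilde O\big(\|U\|_*\,T/\sqrt r\big).
$$

The proof is given in Appendix E.

## 3 Conclusion

We showed that GD on a matrix factorization can attain the logarithmic dimension dependence of matrix multiplicative updates for arbitrary convex Lipschitz losses. What it needs is a supply of distinct learning rates, and additional width cannot replace them. In high dimension, each constant-factor reduction of the regret costs $\Theta(\log n)$ further rates throughout the range of Corollary 2.7. For inputs fixed in advance, average regret $\varepsilon$ is attained at rank $\tilde O(\varepsilon^{-2})$.

Our results have several limitations. Theorem 2.4(i) exceeds the regret of mirror descent by factors logarithmic in $T$. At that accuracy, our upper and lower bounds on the number of rates differ by a logarithmic factor. The learner knows the horizon, its predictions are unconstrained, and our constants are large. The lower bound requires $n$ to be a large power of $T$ and concerns constant, deterministic rates.

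It would be interesting to determine how many rates are needed without restarts, and whether time-varying or coordinate-wise adaptive rates can reduce that number. We also do not know whether the dependence on the rank in Theorem 2.9 is optimal.

## References

Amid, E. and Warmuth, M. K. Winnowing with gradient descent. *COLT*, 2020a.

Amid, E. and Warmuth, M. K. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020b.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. *ICML*, 2015.

Garber, D. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.

Ghai, U., Hazan, E., and Singer, Y. Exponentiated gradient meets gradient descent. *ALT*, 2020.

Ghai, U., Lu, Z., and Hazan, E. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

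Gilyén, A., Su, Y., Low, G. H., and Wiebe, N. Quantum singular value transformation and beyond. *STOC*, 2019.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Gunasekar, S., Woodworth, B., Bhojanapalli, S., Neyshabur, B., and Srebro, N. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Jang, U., Lee, J. D., and Ryu, E. K. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

Li, Z., Luo, Y., and Lyu, K. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.

Li, Z., Wang, T., Lee, J. D., and Arora, S. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

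Lialin, V., et al. ReLoRA: High-rank training through low-rank updates. *ICLR*, 2024.

*Linear regret for Oja's algorithm under oblivious rank-one rewards.* arXiv:2612.14446, 2026.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Low, G. H., Yoder, T. J., and Chuang, I. L. Methodology of resonant equiangular composite quantum gates. *Physical Review X*, 2016.

McMahan, H. B. and Orabona, F. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

Mu, S. and Klabjan, D. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.

*Nearly optimal online PCA with linear memory.* arXiv:2612.21107, 2026.

Ransford, T. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

Rivlin, T. J. *Chebyshev Polynomials.* Wiley, second edition, 1990.

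Sutter, D., Berta, M., and Tomamichel, M. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.

Tsuda, K., Rätsch, G., and Warmuth, M. K. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

van Erven, T. and Koolen, W. M. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

Wang, R., Liu, C., and Lui, J. C. S. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

## Appendix A: Proof of Proposition 2.3

We first record the properties of the schedules that the proof uses.

**Remark A.1 (Properties of the Schedules).** In each schedule, $\Lambda_j\ge\Lambda_J=\Lambda$ and $J\le\Lambda$. The ratio $L=\ell_j/\ell_{j-1}$ equals $1$, $64$ and $32$ under (a), (b) and (c), respectively. Direct substitution gives

$$
64^{-j}\ell_j\le\Lambda_j\quad(0\le j\le J),\qquad
M_j=L\Big(\frac{M_{j-1}}{64}+6\Lambda_{j-1}\Big)\quad(1\le j\le J).\tag{12}
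$$

Since $M_j\le384\Lambda_j^2$ and $\Lambda_j\ge20$, we also have

$$
16M_j+1\le e^{\Lambda_j}.\tag{13}
$$

Under (a),

$$
K=3072\,\Lambda\sum_{j=1}^Jj\,64^{J-j}\le3200\cdot64^{J-1}\Lambda\le3200\,T .
$$

Under (b), $K\le3072\Lambda J^2$, and under (c), $K=3072\Lambda J$. Both $3200T$ and $3072\Lambda^3$ are at most $e^\Lambda$, so $K\le e^\Lambda$ in all cases.

The next lemma transfers a growth bound from one scale to the next smaller scale. The coefficient $\mu$ increases only additively, which is what keeps the total loss over all levels logarithmic.

**Lemma A.2 (One Change of Scale).** *Let $P$ be a matrix polynomial, let $\mu,\beta,b\ge0$, and let $N\ge\max(2,16\mu+\beta)$ be an integer. Suppose that*

1. *$\log\|P(z)\|\le\mu|\mathrm{Im}\,z^2|+\beta$ for $|z|\le4$;*
2. *$\log\|P(iy)\|\le b$ for $-1\le y\le1$;*
3. *$\log\|P(x_k)\|\le b$ at the nodes $x_k=\cos\frac{(2k-1)\pi}{2N}$, for $k=1,\dots,N$.*

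*Then, for $|z|\le1/2$,*

$$
\log\|P(z)\|\le(\mu+2\beta)|\mathrm{Im}\,z^2|+b+\log(N+1).
$$

The lemma is proved in Appendix B. Both there and below we use the extended maximum principle (Ransford, 1995) in the following form. Suppose that a subharmonic function on a bounded domain is bounded above, and that its upper limit is at most zero at all but finitely many boundary points. Then the function is at most zero throughout the domain.

**Induction over the levels.** Define the windows of level $0$ by cutting time into consecutive intervals of length $\ell_0$, the last of which may be shorter. Each window of level $j\ge1$ is then a union of at most $L$ windows of level $j-1$. We claim that, for a quiet sequence, every window $\mathcal I$ of level $j$ satisfies

$$
\log\|\Phi_{\mathcal I}(8^{-j}z)\|\le M_j|\mathrm{Im}\,z^2|+3\Lambda_j\qquad\text{for }|z|\le1/2 .\tag{14}
$$

For $j=0$, the left side is at most $\ell_0|z|\le\Lambda_0/2$.

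Suppose that (14) holds at level $j-1$. Let $\mathcal I$ be a window of level $j$, and put $P(z)=\Phi_{\mathcal I}(8^{-j}z)$. For $|z|\le4$, apply the induction hypothesis at the point $z/8$ to each subwindow. Submultiplicativity of the norm gives

$$
\log\|P(z)\|\le\frac{LM_{j-1}}{64}|\mathrm{Im}\,z^2|+3L\Lambda_{j-1}.
$$

This is condition 1 of Lemma A.2, with $\mu=LM_{j-1}/64$ and $\beta=3L\Lambda_{j-1}$. By (12), we have $\mu+2\beta=M_j$. We may therefore take $N=16M_j$ and $b=2\Lambda_j$.

Condition 2 follows from (5) and (12). The positive nodes $x_k$, multiplied by $8^{-j}$, are exactly the rates (7). Hence (9) gives condition 3 at the positive nodes, and (5) extends it to the negative nodes. The lemma and (13) now give (14) at level $j$.

**Recovering the sum.** Let $\mathcal I$ be a window of level $J$, and put $\sigma=\|\sum_{t\in\mathcal I}G_t\|$. Let $v$ be a unit eigenvector of $\sum_{t\in\mathcal I}H_t$ with eigenvalue $\sigma$. Define the entire function

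$$
g(z)=e^{|\mathcal I|z^2/2}\,v^T\Phi_{\mathcal I}(z)\,v .
$$

Then $g(0)=1$ and $g'(0)=\sigma$. By (5), we have $|g(iy)|\le1$ for all real $y$.

Set $\rho=8^{-J}\sqrt{\Lambda/M_J}$, so that $\rho\le8^{-J}/2$. For $|z|\le\rho$, (12) and (14) give

$$
\log|g(z)|\le\tfrac12\Lambda+\Lambda+3\Lambda=\tfrac92\Lambda .
$$

On the half-disc $\{|z|<\rho,\ \mathrm{Re}\,z>0\}$, the function

$$
\omega(z)=\frac2\pi\arctan\frac{2\rho\,\mathrm{Re}\,z}{\rho^2-|z|^2}
$$

is harmonic, with boundary value $0$ on the open diameter and $1$ on the open arc. The maximum principle yields $\log|g|\le\frac92\Lambda\,\omega$ there. Evaluate this at a real $x>0$, divide by $x$ and let $x\to0$. We find

$$
\sigma\le\frac{18\Lambda}{\pi\rho}\le6\cdot8^J\sqrt{\Lambda M_J}.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma A.2

It suffices to treat the scalar polynomial $p(z)=u^*P(z)v$ for arbitrary complex unit vectors $u$ and $v$. It satisfies conditions 1–3 with the absolute value in place of the norm.

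We first bound $p$ on $[-1,1]$. Let $q$ be the polynomial of degree less than $N$ that interpolates $p$ at the nodes. The Lebesgue constant of the Chebyshev nodes is at most $1+\frac2\pi\log N\le N$ (Rivlin, 1990). Thus $|q|\le Ne^b$ on $[-1,1]$.

Let $\nu(z)=\prod_k(z-x_k)$. Hermite's formula gives, for $x\in[-1,1]$,

$$
p(x)-q(x)=\frac1{2\pi i}\oint_{|\zeta|=4}\frac{\nu(x)\,p(\zeta)}{\nu(\zeta)(\zeta-x)}\,d\zeta .
$$

Since $\nu$ is the monic Chebyshev polynomial, $|\nu(x)|\le2^{1-N}$. On the contour, we have $|\nu(\zeta)|\ge3^N$, $|\zeta-x|\ge3$ and $|p(\zeta)|\le e^{16\mu+\beta}\le e^N$. Consequently,

$$
|p(x)-q(x)|\le\tfrac83(e/6)^N\le1 .
$$

Put $b'=b+\log(N+1)$. We have shown that $\log|p|\le b'$ on $[-1,1]$, and condition 2 gives the same bound on the segment $[-i,i]$.

These two segments divide the unit disc into four quarters. On each quarter, both $|\mathrm{Im}\,z^2|$ and

$$
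\omega(z)=\frac2\pi\Big|\arg\frac{1+z^2}{1-z^2}\Big|=\frac2\pi\arctan\frac{2|\mathrm{Im}\,z^2|}{1-|z|^4}
$$

are harmonic. Away from the two ends of the arc, both vanish on the straight sides, and $\omega=1$ on the arc. Consider the subharmonic function

$$
\log|p(z)|-\mu|\mathrm{Im}\,z^2|-\beta\,\omega(z)-b' .
$$

It is bounded above. It is nonpositive on the straight sides by the preceding paragraph, and on the arc by condition 1. The maximum principle shows that it is nonpositive on the whole quarter.

For $|z|\le1/2$, we have $\omega(z)\le\frac4\pi\cdot\frac{16}{15}|\mathrm{Im}\,z^2|\le2|\mathrm{Im}\,z^2|$. This proves the lemma. $\blacksquare$

## Appendix C: Proof of Theorem 2.6 and Corollary 2.7

### C.1 Words, Joins and Filters

A *word* $\mathsf w$ is a finite sequence $S_1,\dots,S_\ell$ of symmetric matrices of norm at most one, acting on a Euclidean space with a marked unit vector $e$. For an interval $\mathcal I$, let $\Theta_{\mathcal I}(z)$ be the ordered product of the factors $I+zS_t$, as in (4). The *response* of the word is

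$$
\varphi_{\mathsf w}(z)=e^T\Theta_{\{1,\dots,\ell\}}(z)\,e .
$$

For real $|z|<1$, write $\tau=\operatorname{artanh}z$. We say that $\mathsf w$ has *drift* $\mu$ and *amplitude* $a$ if

$$
\varphi_{\mathsf w}(z)=a(z)\exp(\mu\tau)
$$

and $a$ is an even function. Differentiating at zero then gives $e^T(\sum_tS_t)e=\mu$. For example, the one-letter word $S_1=1$ on $\mathbb R$ has drift $1$ and amplitude $\sqrt{1-z^2}$.

Let $\mathsf w_1$ and $\mathsf w_2$ act on $\mathbb Re\oplus V_1$ and $\mathbb Re\oplus V_2$. Let $R_1$ and $R_2$ be symmetric orthogonal $2\times2$ matrices. The *join* of the two words acts on

$$
\mathbb R^2\otimes(\mathbb Re\oplus V_1\oplus V_2)
$$

and has marked vector $e_1\otimes e$, where $e_1=(1,0)^T$. Its letters are $R_1\otimes S$ for $S$ in $\mathsf w_1$, followed by $R_2\otimes S$ for $S$ in $\mathsf w_2$. Each $S$ is extended by zero on the other auxiliary space.

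Over an interval inside the $i$th half of the join, the ordered product is

$$
\frac{I+R_i}2\otimes\Theta(z)+\frac{I-R_i}2\otimes\Theta(-z),\tag{15}
$$

where $\Theta$ is the corresponding product of $\mathsf w_i$, extended by the identity. Only the $i$th half acts on $\mathbb R^2\otimes V_i$. The response of the join is therefore

$$
e_1^TF_2F_1e_1,\qquad
F_i=\frac{I+R_i}2\,\varphi_{\mathsf w_i}(z)+\frac{I-R_i}2\,\varphi_{\mathsf w_i}(-z).\tag{16}
$$

The *plain join* takes $R_1=R_2=I$. It multiplies responses, so it adds drifts and multiplies amplitudes. Plain joins of several words are arranged in a balanced binary tree.

**Lemma C.1 (Filters).** *Let $\kappa\in[0,1]$. Four words with a common drift $\mu$ and amplitudes $a_1,\dots,a_4$ can be assembled, by a tree of joins of depth two, into a word of drift $0$ and amplitude*

$$
a_1a_2a_3a_4\big(1-\kappa\sinh^4(\mu\tau)\big).
$$

*Proof.* Put $c=\cosh(\mu\tau)$ and $s=\sinh(\mu\tau)$, so that $F_i=a_i(cI+sR_i)$ in (16). Choose $\theta$ with $\sin^22\theta=\kappa$. Join the first two words using

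$$
R_{1}=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad
R_{2}=\begin{pmatrix}\cos\theta&-\sin\theta\\ -\sin\theta&-\cos\theta\end{pmatrix}.
$$

The response is $a_1a_2(c^2+s^2\cos2\theta+2cs\cos\theta)$. Join the last two words in the same way with $\pi-\theta$ in place of $\theta$, which reverses the sign of the last term. The plain join of the two results has response $a_1a_2a_3a_4$ times

$$
(c^2+s^2\cos2\theta)^2-4c^2s^2\cos^2\theta=(c^2-s^2)^2-s^4\sin^22\theta=1-\kappa s^4 .
$$

This is an even function of $z$. $\blacksquare$

We also need to control products over partial intervals. Fix $\eta\in(0,1/2]$, and put $c_{\mathsf w}=\max_\pm|\varphi_{\mathsf w}(\pm\eta)|$. Let $\Gamma_{\mathsf w}$ be the least $\Gamma\ge1$ such that, for both signs,

- $\|\Theta_{\mathcal I}(\pm\eta)e\|\le\Gamma$ for every initial interval $\mathcal I$;
- $\|\Theta_{\mathcal I}(\pm\eta)^Te\|\le\Gamma$ for every final interval $\mathcal I$;
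- $\|\Theta_{\mathcal I}(\pm\eta)\|\le\Gamma^2$ for every interval $\mathcal I$.

**Lemma C.2 (Growth under Joins).** *Suppose that $\mathsf w$ is assembled by joins from $\mathsf w_1,\dots,\mathsf w_p$, in this order. Let $\Pi\ge1$ be the largest product of the numbers $c_{\mathsf w_i}$ over a possibly empty run of consecutive indices. Then*

$$
c_{\mathsf w}\le\prod_ic_{\mathsf w_i},\qquad \Gamma_{\mathsf w}\le p\,\Pi\max_i\Gamma_{\mathsf w_i}.
$$

The proof is given in Appendix D.

### C.2 Construction of the Sequence

Set $\lambda=(\log n)/72$ and $\tau_0=\operatorname{arsinh}1=0.881\ldots$. Assign a learning rate $\eta$, with $\tau=\operatorname{artanh}\eta$, to *octave* $j$ if

$$
\tau_0/2<2^j\tau\le\tau_0 .
$$

Since $\eta\le1/2$, each rate belongs to exactly one octave $j\ge0$. Let $K_j$ be the number of distinct rates in octave $j$.

For each $j\ge0$, we define an infinite list of words of drift $2^j$, called *$j$-blocks*. Every $0$-block is the one-letter word. The $(j+1)$-blocks are formed by consuming the list of $j$-blocks in order. Each begins with a *pair*, meaning the plain join of the next two $j$-blocks. Filters are then appended by plain joins as follows.

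- **Empty octave, $K_j=0$.** Nothing is appended.
- **Light octave, $1\le K_j\le\lambda$.** Put $m_j=\lfloor\lambda/K_j\rfloor$. Each $(j+1)$-block whose index is a multiple of $m_j$ receives one filter, built from the next four pairs. These filters cycle through the rates of the octave. The filter for a given rate uses $\kappa=\sinh^{-4}(2^{j+1}\tau)<1$, so its amplitude vanishes at that rate.
- **Heavy octave, $K_j>\lambda$.** Every $(j+1)$-block receives 24 filters with $\kappa=1$, each built from the next four $j$-blocks.

In all cases, a $(j+1)$-block is assembled from at most 98 $j$-blocks by a tree of joins of depth at most 7.

The first $p$ blocks of level $j+1$ consume at most $2p\exp(8K_j/\lambda)$ blocks of level $j$. For a light octave, they consume at most $2p(1+4/m_j)$, and $m_j\ge\lambda/(2K_j)$. For a heavy octave, they consume $98p$, and $49\le\exp(8)$. Hence the first $h$-block has length at most $2^h\exp(8K/\lambda)$.

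If $T\exp(-8K/\lambda)<1$, the theorem holds trivially with zero losses. Otherwise, let $h\ge0$ be the largest integer with $2^h\exp(8K/\lambda)\le T$, and let $\mathsf w$ be the first $h$-block. Its length is at most $T$, and its drift is

$$
2^h\ge\frac T2\exp\Big(-\frac{576K}{\log n}\Big).\tag{17}
$$

A join has dimension at most twice the sum of the dimensions of its parts. The word $\mathsf w$ therefore has dimension at most $2^{7h}T\le T^8$.

### C.3 Growth at the Learning Rates

Fix one of the learner's rates $\eta$, and let $j$ be its octave. We show that

$$
\Gamma_{\mathsf w}\le T^8\exp(174+9\lambda).\tag{18}
$$

**Blocks of level at most $j+1$.** Consider a filter occurring in a block of level $i\le j$. Its four constituent words have a drift $\mu\le2^j$, so $\sinh(\mu\tau)\le1$. Its factor $1-\kappa\sinh^4(\mu\tau)$ thus lies in $[0,1]$. By induction, every $i$-block with $i\le j$ has amplitude in $[0,1]$ at $\eta$, and so it has $c\le\exp(2^i\tau)$.

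For $i\le j$, Lemma C.2 now shows that passing from level $i$ to level $i+1$ multiplies the largest value of $\Gamma$ by at most $98\exp(98\cdot2^i\tau)$. The $0$-blocks have $\Gamma\le2$. Therefore every block of level $\min(j+1,h)$ satisfies

$$
\Gamma\le2\cdot98^h\exp(196\tau_0)\le T^7\exp(174).\tag{19}
$$

If $h\le j+1$, this proves (18).

**Higher levels.** Otherwise, $\mathsf w$ is assembled from at most $T$ consecutive $(j+1)$-blocks. We bound the quantity $\Pi$ of Lemma C.2 for these blocks.

Suppose that octave $j$ is heavy, and put $u=2^j\tau\in(0.44,\tau_0]$. Since $u^3>1/12$, every $(j+1)$-block has

$$
c\le\exp(2u)(1-\sinh^4u)^{24}\le\exp(2u-24u^4)\le1 .
$$

Thus $\Pi=1$.

Suppose that octave $j$ is light. Every $(j+1)$-block consists of at most ten $j$-blocks, so it has $c\le\exp(10\tau_0)\le\exp(9)$. Among any $m_jK_j\le\lambda$ consecutive $(j+1)$-blocks, one contains the filter for $\eta$ and has $c=0$. Thus $\Pi\le\exp(9\lambda)$.

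In both cases, Lemma C.2 and (19) give (18).

### C.4 Loss of the Learner

Consider fixed linear losses $f_t(W)=-\langle S_t,W\rangle$ with symmetric $S_t$. Then

$$
\Phi_{\mathcal I}(\eta)=\begin{pmatrix}Q_+&Q_-\\Q_-&Q_+\end{pmatrix},\qquad
Q_\pm=\tfrac12\big(\Theta_{\mathcal I}(\eta)\pm\Theta_{\mathcal I}(-\eta)\big).
$$

For adapter $k$ in round $t$, let $\mathcal I$ consist of the rounds of its current window that precede $t$. Let $\bar\gamma$ be the product of its decay factors over $\mathcal I$. The matrix $B_{k,t}A_{k,t}$ is the upper right block of $Z_{k,t}Z_{k,t}^T$, so Assumption 2.5 gives

$$
\mathbb E[B_{k,t}A_{k,t}]=\bar\gamma^2\big(\beta\,Q_+Q_-^T+\beta'\,Q_-Q_+^T\big).\tag{20}
$$

This vanishes when $\mathcal I$ is empty. Let $\Omega_t$ be the sum of $\eta_k\bar\gamma^2(\beta+\beta')$ over the adapters for which $\mathcal I$ is nonempty. The number $\Omega_t$ does not depend on the losses, and $\Omega_1=0$.

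**Case 1: $\Omega_t>T/n$ for some $t$.** Take $S_{t-1}=I$, $S_t=-I$ and all other letters zero. By (20), we have $\mathbb EW_{t-1}=0$ and $\mathbb EW_t=\Omega_tI$. The expected regret against $U=0$ is $n\Omega_t>T$.

**Case 2: $\Omega_t\le T/n$ for all $t$.** Since $n\ge T^8$, we may embed $\mathsf w$ in $\mathbb R^n$ and pad it with zero letters to length $T$. Let $\Gamma$ denote the right side of (18).

At each of the learner's rates, $\|Q_+\|\le\Gamma^2$. Telescoping the product gives $\|\Theta_{\mathcal I}(\pm\eta)-I\|\le\eta T\Gamma^2$, and hence $\|Q_-\|\le\eta T\Gamma^2$. By (20), we obtain $\|\mathbb EW_t\|\le\Omega_tT\Gamma^4$. Each letter has nuclear norm at most $T^8$, so

$$
\sum_{t=1}^T\big|\langle S_t,\mathbb EW_t\rangle\big|\le\frac{T^{11}\Gamma^4}{n}=\frac{\exp(696)\,T^{43}}{\sqrt n}\le1 ,
$$

where the last step uses $n\ge T^C$ and $T\ge2$.

The learner's expected total loss is therefore at least $-1$. The comparator $U=ee^T$, where $e$ is the marked vector of $\mathsf w$, has total loss $-2^h$. Theorem 2.6 follows from (17). $\blacksquare$

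### C.5 Proof of Corollary 2.7

Take $D=1$. The hypotheses give $\Lambda=O(\log n)$ and $\varepsilon T\ge2$.

If a learner guarantees expected regret at most $\varepsilon T$, then Theorem 2.6 gives $\exp(-576K/\log n)\le4\varepsilon$. Since $\varepsilon\le1/16$, we obtain $K\ge\log n\,\log(1/\varepsilon)/1152$.

Conversely, let $J$ be the least integer with $236\cdot4^{-J}\le\varepsilon/2$. Then $32^J\le(1888/\varepsilon)^{5/2}\le T/\Lambda$ when $C$ is large enough, so schedule (c) is available. By Theorem 2.4(ii), it has regret at most $\varepsilon T$ and uses $O(\log n\,\log(1/\varepsilon))$ rates. $\blacksquare$

## Appendix D: Proof of Lemma C.2

By (16), a join of two words satisfies $c_{\mathsf w}\le\|F_2\|\|F_1\|=c_{\mathsf w_2}c_{\mathsf w_1}$. Induction gives the first claim.

For the second claim, put $\Gamma=\max_i\Gamma_{\mathsf w_i}$. Let $\Pi_{\rm in}$ and $\Pi_{\rm fin}$ be the largest products of the $c_{\mathsf w_i}$ over initial and final runs, again allowing empty runs. We prove by induction on $p$ that, for both signs,

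$$
\begin{aligned}
\|\Theta_{\mathcal I}(\pm\eta)e\|&\le p\,\Pi_{\rm in}\Gamma&&\text{for initial intervals},\\
\|\Theta_{\mathcal I}(\pm\eta)^Te\|&\le p\,\Pi_{\rm fin}\Gamma&&\text{for final intervals},\\
\|\Theta_{\mathcal I}(\pm\eta)\|&\le p^2\,\Pi\,\Gamma^2&&\text{for all intervals}.
\end{aligned}\tag{21}
$$

These bounds imply the lemma because $1\le\Pi_{\rm in},\Pi_{\rm fin}\le\Pi$. For $p=1$, they hold by definition.

Let $\mathsf w$ be the join of $\mathsf w'$ and $\mathsf w''$, which are assembled from $p'$ and $p''$ of the words. We mark their run products with the same primes. Let $P_0$, $P_1$ and $P_2$ be the orthogonal projections onto $\mathbb R^2\otimes\mathbb Re$, $\mathbb R^2\otimes V_1$ and $\mathbb R^2\otimes V_2$.

The two terms of (15) act on orthogonal subspaces. The induction hypothesis for each half therefore carries over to the joined space, with $P_0$ in place of the marked vector. This settles all intervals contained in one half.

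For an interval meeting both halves, the product is $XY$. Here $Y$ comes from a final interval of the first half, and $X$ comes from an initial interval of the second half. Since $XP_1=P_1$ and $P_2Y=P_2$,

$$
XY=XP_0Y+P_1Y+XP_2 .\tag{22}
$$

Using $\Pi'_{\rm fin}\Pi''_{\rm in}\le\Pi$, we obtain

$$
\|XY\|\le\|XP_0\|\|P_0Y\|+\|Y\|+\|X\|\le\big(p'p''+p'^2+p''^2\big)\Pi\,\Gamma^2\le p^2\,\Pi\,\Gamma^2 .
$$

If the interval is initial, then $Y$ is the product over the entire first half, and $\|P_0YP_0\|=c_{\mathsf w'}$. Multiplying (22) on the right by $P_0$ gives

$$
\|XYP_0\|\le\|XP_0\|\,c_{\mathsf w'}+\|YP_0\|\le\big(p''\,\Pi''_{\rm in}\,c_{\mathsf w'}+p'\,\Pi'_{\rm in}\big)\Gamma\le p\,\Pi_{\rm in}\Gamma .
$$

The last step uses the first claim of the lemma for $\mathsf w'$. Final intervals are handled in the same way, multiplying (22) on the left by $P_0$. This proves (21). $\blacksquare$

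## Appendix E: Proof of Theorem 2.9

We show that (11) holds with probability at least $1-\delta$. If $w\ge2n$, the initialization is unchanged and (11) holds surely. Assume from now on that $w<2n$.

We use two standard results.

1. Any $N\ge\ell$ real polynomials of degree at most $\Delta$ in $\ell$ variables have at most $(8e\Delta N/\ell)^\ell$ sign patterns. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
2. Consider a family of sets of VC dimension $d$ in a finite probability space. With probability at least $1-\delta'$, an i.i.d. sample of size $C(d+\log(2/\delta'))$ meets every member of probability at least $1/12$ (Blumer et al., 1989).

Fix an adapter and one of its windows $\mathcal I$, and put $\ell=|\mathcal I|\le\ell_J$. For $g\in\mathbb R^{\ell}$, let $\Phi_g$ be the product (4) at the adapter's rate when $G_t=g_tX_t$. Define

$$
E_g=\big\{\xi\in\{\pm1\}^{2n}:\ \|\Phi_g\xi\|^2\ge\tfrac12\|\Phi_g\|_F^2\big\}.
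$$

For uniform $\xi$, the variable $\|\Phi_g\xi\|^2$ has mean $\|\Phi_g\|_F^2$ and second moment at most $3\|\Phi_g\|_F^4$. The Paley–Zygmund inequality gives $\mathbb P(E_g)\ge1/12$.

For fixed $\xi$, membership in $E_g$ is a polynomial inequality of degree at most $2\ell$ in $g$. If the family $\{E_g\}$ shatters $N\ge\ell$ points, then the first result gives $2^N\le(16eN)^\ell$. Its VC dimension is therefore $O(\ell\log(2\ell))$.

This family depends only on the inputs, which are fixed in advance. Apply the second result to the $w$ columns of $\Xi$ with $\delta'=\delta/(KT)$, and take a union bound over the at most $KT$ pairs of an adapter and a window. With probability at least $1-\delta$,

$$
\big\|\Phi_g\,\Xi/\sqrt w\big\|_F^2\ge\frac{\|\Phi_g\|_F^2}{2w}\ge\frac{\|\Phi_g\|_F^2}{4n}\tag{23}
$$

for every adapter, every window and every $g$. In particular, (23) holds for the adaptively generated gradients.

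Since $\|\Xi/\sqrt w\|_F^2=2n$, the starting potentials are unchanged. If the sequence is not quiet, then (10) and (23) show that some ending potential is at least $DT$, and (6) bounds the regret by one. If it is quiet, then Proposition 2.3 applies, since it does not involve the initialization. This proves (11).

Under schedule (b), we have $\ell_J=64^J\Lambda\le64T$ and $M_J=384J\Lambda$. Hence (11) is at most $1+C\|U\|_*T\sqrt J\,8^{-J}$. Finally, $K\le3072\Lambda^3$, $\log\ell_J\le\Lambda$ and $\log(KT)\le2\Lambda$, so

$$
r=Kw\le C\Lambda^3\big(\Lambda^2+\log(1/\delta)\big)\,64^J .
$$

Thus $\sqrt J\,8^{-J}=\tilde O(r^{-1/2})$, which completes the proof. $\blacksquare$
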